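\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rs}{r^\star}
\newcommand{\Eml}{\mathcal{E}_{\mathrm{ml}}}
\newcommand{\Est}{\mathcal{E}_{\mathrm{st}}}
\newcommand{\Etv}{\mathcal{E}_{\mathrm{tv}}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}\ }
\allowdisplaybreaks

\title{Sensitivity-Free Safe Planning in Interactive Environments\\ via Randomized Radius Updates with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

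\begin{abstract}
A planner that avoids a conformal prediction (CP) tube around other agents changes their behavior, and with it the validity of the tube. Existing per-episode certificates for this loop assume a known bound on how strongly the environment reacts. We remove this assumption and determine, up to constant factors, what per-episode safety costs without it. We require the failure probability, taken over the data and the planner's randomization, to be at most $\alpha$ in every single episode. If the environment reacts in an arbitrary way to the current policy, we give a tuning-free safe update rule. On regular instances its coverage gap, squared radius error, and excess cost in episode $j$ are all $O(1/j)$. The resulting $\Theta(\log N)$ regret over $N$ episodes is optimal even without interaction. If the environment may remember and react to the entire past, safety remains attainable without mixing or continuity assumptions, and the optimal regret is $\Theta(\sqrt N\log N)$. The lower bound applies to all randomized, nonlinear, time-varying rules and rests on a Bode-type integral. If the environment may also depend on the episode index, the optimal regret is $\Theta(N)$.
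\end{abstract}

\section{Introduction}

Vehicles and robots that move among people influence the people around them. When a car leaves a smaller gap, pedestrians cross differently, and over repeated encounters they may learn to exploit the car. Data collected under one policy therefore need not describe the next policy. In this paper, we ask whether a planner can be safe in every episode when nothing is known about this reaction, and how much performance it must give up.

\textbf{Conformal tubes under interaction.} Conformal prediction (CP) \cite{vovk} turns calibration data into a tube around a predicted trajectory, which a planner can then avoid \cite{lindemann}. Interaction makes the correct radius depend on the plan. Mirzaeedodangeh, Shekhtman, Matni, and Lindemann \cite{source} address this by recalibrating in episodes and inflating the radius by a bound on the effect of the next policy update. They prove per-episode safety, and convergence when a closed-loop gain $\kappa$ is below $1/3$.

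\textbf{Existing certificates need a sensitivity bound.} The inflation in \cite{source} is computed from Lipschitz constants of the unknown agents. The resulting bound can grow exponentially with the planning horizon, and the certificate is lost if the bound is wrong. The extensions to barrier functions \cite{cbf} and robot teams \cite{maicp}, as well as performative risk control \cite{prc}, also take a sensitivity bound as input. The model of \cite{source} further assumes that agents forget earlier episodes.

\textbf{The price of safety without such a bound.} We require a failure probability of at most $\alpha$ in every episode and in every environment of a given class. Subject to this, we minimize the excess planning cost over $N$ episodes on regular instances. Our main result, Theorem~\ref{thm:main}, identifies the optimal order for three classes.
\begin{center}
\begin{tabular}{ll}
\toprule
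The environment may react arbitrarily to & Optimal regret\\
\midrule
the current policy (the model of \cite{source}) & $\Theta(\log N)$\\
the entire history of the interaction & $\Theta(\sqrt N\log N)$\\
the history and the episode index & $\Theta(N)$\\
\bottomrule
\end{tabular}
\end{center}
The first rate is already optimal for i.i.d.\ data. Thus interaction alone does not change the order of the regret, whereas the possibility of memory does.

\textbf{Positioning and differences to prior work.} Adaptive CP \cite{aci,pid,cdt} tolerates arbitrary feedback but controls time averages. Gui, Barber, and Ma \cite{gui} determine the cost, on i.i.d.\ data, of enforcing such averages; we ask the analogous question for each single episode. Conformal policy control \cite{cpc} uses likelihood ratios between policies, which distinct deterministic plans do not have. Mahrous and Di Pietro \cite{mahrous} show that nontrivial coverage at a performative equilibrium is impossible once the sensitivity reaches one. Our guarantees concern the policy that is deployed, so their result does not apply. Farina and Perdomo \cite{farina} use randomization to remove sensitivity assumptions for performative stability, and environments with memory appear in \cite{brown}. For finitely many actions without memory, mixing with a safe action already gives per-round safety in expectation with $\widetilde O(\sqrt N)$ regret \cite{pacchiano}. Our contributions are (i) the optimal logarithmic regret under arbitrary memoryless interaction, (ii) per-episode safety against reactive agents with unbounded memory, and (iii) the matching lower bound, including its logarithm. Borrowed techniques are credited where they are used.

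\section{Problem Formulation}

\subsection{Episodic Planning with Conformal Tubes}
We use the planning problem of \cite{source}. Within an episode, the ego agent and the uncontrollable agents follow
\[
x_{t+1}=f_X(x_t,u_t),\qquad y_{t+1}=f_Y(y_t,x_t,u_t,\nu_t),\qquad t=0,\dots,T-1,
\]
where $f_Y$ and the law of the noise $\nu_t$ are unknown. The episode is safe if $H(x_{0:T},y_{0:T})\le0$. For a fixed prediction $\hat y_{0:T}$, the score is $s:=\max_t\|y_t-\hat y_t\|_2$, and the tube $\mathcal C_r$ consists of the trajectories with score at most $r$. The policy $\pi^\star(r)$ attains
\[
V(r):=\min_{u_{0:T-1}}J(x_{0:T},u_{0:T-1})\quad\text{s.t.}\quad H(x_{0:T},\zeta)\le0\ \ \forall\zeta\in\mathcal C_r .
\]
The function $V$ is nondecreasing. We scale the admissible radii to $[0,1]$ and fix $\alpha\in(0,1/2]$.

In episode $j=0,1,\dots$, a \emph{rule} selects $r_j$ from past observations and private randomness. It executes $\pi^\star(r_j)$ once and observes the trajectory and its score $s_j$. The miss indicator is $\ell_j:=\one\{s_j>r_j\}$, with the conservative convention that $\ell_j:=1$ if $r_j=0$. An episode with $\ell_j=0$ is safe.

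\begin{assumption}\label{ass}
The planning problem is feasible for $r=1$, and $s_j\le1$ whenever $r_j=1$.
\end{assumption}
The bound on $s_j$ follows, for example, from a speed limit on the other agents. If the largest tube can be missed with conditional probability at most $\alpha_0<\alpha$, our rules remain safe when we record $\ell_j=0$ at $r_j=1$ and run them at level $\alpha-\alpha_0$.

\subsection{Three Classes of Interactive Environments}
An \emph{environment} has a hidden state $\xi_j$ in a standard Borel space. A Markov kernel maps $(\xi_j,r_j)$ to the joint law of the trajectory in episode $j$ and the next state $\xi_{j+1}$. All environments satisfy Assumption~\ref{ass}.

\begin{definition}
The \emph{time-varying} class $\Etv$ contains all environments, with kernels that may depend on $j$. The \emph{stationary} class $\Est$ contains those whose kernel does not depend on $j$ and for which the law of $\xi_0$ is invariant under the constant radius $r=1$. The \emph{memoryless} class $\Eml\subset\Est$ contains those with a single state.
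\end{definition}
No continuity or mixing is assumed, and a state in $\Est$ may record everything since the first radius below one. In a memoryless environment, we write $p(r)$ for the miss probability under $\pi^\star(r)$. It can be any measurable function with $p(0)=1$ and $p(1)=0$.

\head{Running Example.} A car stops at distance $u$ from the curb and pays $u^2$. A pedestrian steps out by $y\in[0,1]$, and they collide if $y>u$. With $\hat y=0$, we have $\pi^\star(r)=r$ and $V(r)=r^2$. A new pedestrian in each episode, who reacts to $u$, is memoryless. A commuter who is used to the cautious car and adapts once it changes is stationary. A crowd that arrives on a fixed date is time-varying. In the \emph{reference instance}, $y$ is i.i.d.\ uniform on $[0,1]$, so there is no interaction at all.

\subsection{Design Goals}
A rule is \emph{safe on} a class $\mathcal E$ if
\begin{equation}\label{eq:safe}
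\Prob\{\ell_j=1\}\le\alpha\qquad\text{for every episode $j$ and every environment in $\mathcal E$.}
\end{equation}
This implies the per-episode goal $\Prob\{H(x_{j,0:T},y_{j,0:T})\le0\}\ge1-\alpha$ posed in \cite{source}. As in split CP, the probability includes the past data. It also includes the randomness of the rule. We measure performance on instances that have a well-defined best radius.

\begin{definition}
Fix $\mu\in(0,1]$ and $\Lambda\ge2$. A memoryless environment and a cost $V$ form a \emph{regular instance} if there are $\rs\in(0,1)$ and $\lambda\in[0,\Lambda]$ such that, for all $r\in[0,1]$,
\begin{align}
\mu(r-\rs)^2\le(\alpha-p(r))(r-\rs)&\le\Lambda(r-\rs)^2,\label{eq:cross}\\
V(r)-V(\rs)&\le\lambda(\alpha-p(r))+\Lambda(r-\rs)^2.\label{eq:cost}
\end{align}
\end{definition}
By \eqref{eq:cross}, $\rs$ is the smallest radius with $p(r)\le\alpha$. Given \eqref{eq:cross}, condition \eqref{eq:cost} holds for large $\Lambda$ if $V$ and $p$ are $C^2$ near $\rs$. The reference instance is regular with $\rs=1-\alpha$ and $\lambda=2\rs$. We define
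\[
\Reg_N:=\sum_{j<N}\big(\E V(r_j)-V(\rs)\big),\qquad
\Reg_N^\star(\mathcal E):=\inf_{\text{rules safe on }\mathcal E}\ \sup_{\text{regular instances}}\Reg_N .
\]
Regularity enters only the performance measure. Safety must hold on the whole class.

\section{A Sensitivity-Free Planning Framework}

\head{High-level intuition.} A simple rule shows that \eqref{eq:safe} needs no sensitivity bound. Fix radii $0=\varrho_0<\dots<\varrho_K=1$ and start at $\varrho_K$. After a miss, move up one radius with probability $1-\alpha$. After a covered episode, move down one radius with probability $\alpha$. This is a biased-coin up-and-down design \cite{derman,durham}.

\begin{proposition}[Safety and Improvement on a Fixed Grid]\label{prop:walk}
In every memoryless environment, this rule satisfies $\E\ell_j\le\alpha$ and $\E V(r_{j+1})\le\E V(r_j)$ for all $j$, and $\sum_j(\alpha-\E\ell_j)\le K$.
\end{proposition}
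The proof is in Appendix~\ref{app:walk}. In general, this rule does not converge to $\rs$. Convergence requires trying new radii, about which earlier data say nothing. A confidence interval would then cost a margin of order $j^{-1/2}$, while we can afford only $j^{-1}$. We therefore cancel the unknown risk of each new radius with an unbiased estimate.

\subsection{Radius Updates for Memoryless Environments}
Rule~I consists of a search, a sampler, and a deployment step. Its only input is $\alpha$.

\head{The search.} Level $m=1,2,\dots$ uses $h_m:=\alpha2^{-m}$ and $n_m:=\lceil10^5/h_m^2\rceil$. A \emph{batch} at radius $\rho$ consists of $n_m$ episodes, called \emph{probes}, in which $\rho$ is deployed. Its miss frequency is denoted by $\hat p$. All radii are clipped to $[0,1]$, and $z_0:=1$.
\begin{itemize}
\item[(S1)] Take a batch at $z_{m-1}$. If $\hat p>\alpha$, move up in steps of $h_m$, with one batch per step, until $\hat p\le\alpha$. Otherwise move down until $\hat p>\alpha$. Call the last radius $z_m$.
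\item[(S2)] For $l=1,2,\dots$, take a batch at $z_m+l^2h_m$, until $\hat p\le\alpha-(l+1)h_m$ or the radius is $1$. Call the last radius $\rho_m^+$. Obtain $\rho_m^-$ likewise from $z_m-l^2h_m$, stopping when $\hat p\ge\alpha+(l+1)h_m$ or the radius is $0$.
\item[(S3)] Take one more batch at each of $\rho_m^+$ and $\rho_m^-$.
\end{itemize}
We call the batches in (S1) and (S2) \emph{search batches} and those in (S3) \emph{reserve batches}. Reserve batches never influence the search.

\head{The sampler.} For a target $a\in[0,1]$, we define a random radius $\mathsf S_m(a)$ from stored data. Let $\mathsf S_0(a)$ be $0$ with probability $a$ and $1$ otherwise. For $m\ge1$, if $|a-\alpha|>h_m/2$, skip the level and return $\mathsf S_{m-1}(a)$. Otherwise, set $Q_0:=0$ and proceed as follows.
\begin{enumerate}
\item In step $i$, pick $\rho_m^+$ if $Q_{i-1}\ge0$ and $\rho_m^-$ otherwise. Read the next indicator $\ell$ of the corresponding reserve batch and set $Q_i:=Q_{i-1}+\ell-a$. Stop at the first step $t$ with $t=n_m$ or $|Q_t|\ge n_mh_m/40$.
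\item Draw $U$ uniformly from $(0,1.1n_m]$. If $U\le t$, return the radius picked in step $\lceil U\rceil$. Otherwise return $\mathsf S_{m-1}(a')$, where $a':=a-Q_t/(1.1n_m-t)$.
\end{enumerate}
Every call reads the reserve batches from their beginning. Like a Bernoulli factory \cite{keane}, the sampler produces an exact probability from coins of unknown bias.

\begin{lemma}[Exact Sampling]\label{lem:sampler}
Fix the radii $\rho_1^\pm,\dots,\rho_m^\pm$, and let the reserve indicators be independent with the corresponding means $p(\rho_i^\pm)$. Then $\E\,p(\mathsf S_m(a))=a$ for every $a\in[0,1]$ and every memoryless environment.
\end{lemma}

\head{Deployment.} Suppose that in episode $j$ the search is at level $m$ and has collected $c<n_m$ probes of a batch at $\rho$. If $c\ge1$, let $\bar p$ be their miss frequency and $\omega:=\alpha\sqrt{c/n_m}$. If $c=0$, let $\bar p:=1$ and $\omega:=\alpha/n_m$. With probability $\omega$, deploy $\rho$ as the next probe. Otherwise deploy
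\begin{equation}\label{eq:deploy}
r_j=\mathsf S_{m-1}(a_j),\qquad a_j:=\frac{\alpha-\omega\bar p}{1-\omega}\in[0,1],
\end{equation}
and discard the outcome.

\subsection{Radius Updates for Environments with Memory}
With memory, old data no longer describe the current risk of any radius. What remains is invariance under time shifts. If the rule leaves $r=1$ at a private random time, the miss probability in episode $j$ becomes a weighted time average, which feedback can control.

Rule~II has integer parameters $k,L\ge1$ and a step size $\eta\le1/2$ with $\eta L\ge12/\alpha$. Put
\[
W:=8k^2L,\qquad a:=\alpha(1-2^{-k-1}),\qquad
b_l:=\prod_{0\le i\le k,\ i\ne l}\frac{1+Li^2}{L(i^2-l^2)}\quad(0\le l\le k).
\]
Let $\tau<W$ be the sum of $k+1$ independent uniform variables on $\{0,\dots,4kL-1\}$. Deploy $r_j=1$ for $j<\tau$. Then, with $\theta_i:=1$ for $i\le0$, deploy $r_{\tau+i}:=\min(1,\max(0,\theta_i))$ and update
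\begin{equation}\label{eq:track}
\theta_{i+1}=\sum_{l=0}^kb_l\,\theta_{i-Ll^2}+\eta(\ell_{\tau+i}-a).
\end{equation}
This is quantile tracking \cite{aci,pid} with the last iterate replaced by a polynomial extrapolation. The filter, with its quadratically spaced lags, is G\"unt\"urk's construction for sigma-delta modulation \cite{gunturk}; see also \cite{dd}. We use it as a tool and reprove what we need.

\subsection{Main Guarantees: Safety, Convergence, Performance, and Optimality}
Below, $C$ denotes constants that depend only on $\alpha,\mu,\Lambda$. We begin with the model of \cite{source}. Lemma~\ref{lem:sampler} and the next theorem are proven in Appendix~\ref{app:ml}.

\begin{theorem}[Arbitrary Memoryless Interaction]\label{thm:ml}
Rule I has the following properties.
\head{(P1) Per-episode safety.} It is safe on $\Eml$.
\head{(P2) Convergence.} Under \eqref{eq:cross}, $\alpha-\E\ell_j\le C/j$ and $\E(r_j-\rs)^2\le C/j$ for all $j\ge1$.
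\head{(P3) Performance.} On every regular instance, $\E V(r_j)-V(\rs)\le C/j$ for all $j\ge1$.
\end{theorem}

To state convergence under memory, call a stationary environment \emph{dissipative} if there are $\rs\in(0,1)$ and a measurable function $\Phi(\xi,r)$, bounded by $\Lambda$ and $\Lambda$-Lipschitz in $r$, such that
\begin{equation}\label{eq:diss}
\E\big[(\ell_j-\alpha)(r-\rs)+\Phi(\xi_{j+1},r)\,\big|\,\xi_j=\xi,\ r_j=r\big]-\Phi(\xi,r)\le-\mu(r-\rs)^2\qquad\forall\xi,r.
\end{equation}
Regular instances satisfy this with $\Phi=0$. In general, $\Phi$ plays the role of the Poisson-equation corrector in stochastic approximation \cite{bmp}. The next result is proven in Appendix~\ref{app:st}.

\begin{theorem}[Interaction with Arbitrary Memory]\label{thm:st}
Rule II has the following properties.
\head{(P1) Per-episode safety.} It is safe on $\Est$. In each such environment, $\E\ell_j\ge\alpha(1-2^{-k})$ for $j\ge W$.
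\head{(P2) Convergence to a neighborhood.} If \eqref{eq:diss} holds and $\eta L\ge128/\mu$, then
\[
\E(r_j-\rs)^2\le C\big(\eta+2^{-k}+8^{-j/W}\big)\qquad\text{for all }j.
\]
\head{(P3) Performance.} For large $N$, take $k=\lceil\log_2N\rceil$, $L=\lceil\sqrt N/k\rceil$, and $\eta=\max(12/\alpha,128/\mu)/L$. Then $\Reg_N\le C\sqrt N\log N$ on every regular instance.
\end{theorem}

A wrong value of $\mu$ affects performance but not safety. We next show that no rule does better, and give the proof in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is $c>0$, depending only on $\alpha$, such that the following hold on the reference instance.
\head{(P1) No memory.} A rule that is safe for all i.i.d.\ scores in $[0,1]$ has $\E V(r_j)-V(\rs)\ge\E(r_j-\rs)^2\ge c/(j+1)$ for all $j$.
\head{(P2) Memory.} For all large $N$, every rule that is safe on $\Est$ has $\Reg_N\ge c\sqrt N\log N$.
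\head{(P3) Time variation.} Every rule that is safe on $\Etv$ has $\Reg_N\ge cN$.
\end{theorem}

The proof uses only the running example, with environments in which a miss is almost surely a collision. The bounds therefore apply to the collision constraint itself. The constant rule $r_j=1$ is safe on $\Etv$ and has regret $O(N)$. Together with Theorems~\ref{thm:ml}--\ref{thm:lower}, this gives our main result.

\begin{theorem}[The Price of Per-Episode Safety]\label{thm:main}
For fixed $\alpha,\mu,\Lambda$ and $N\to\infty$,
\[
\Reg_N^\star(\Eml)=\Theta(\log N),\qquad
\Reg_N^\star(\Est)=\Theta(\sqrt N\log N),\qquad
\Reg_N^\star(\Etv)=\Theta(N).
\]
\end{theorem}

Finally, we obtain two-level guarantees of the form used in \cite{source}. Suppose that each episode provides $n$ rollouts that are i.i.d.\ given $(\xi_j,r_j)$. Let $\delta\in(0,1)$ and $\bar\alpha:=\alpha-\sqrt{\ln(2/\delta)/(2n)}>0$, and let $q_j$ be the $\lceil n(1-\bar\alpha)\rceil$-th smallest score. The proof of the following is in Appendix~\ref{app:walk}.

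\begin{corollary}[Two-Level Safety]\label{cor}
Run any of the three rules at level $\delta/2$, with $q_j$ in place of $s_j$. On the class for which that rule is safe, a fresh rollout with score $s$ satisfies
\[
\Prob\big\{\Prob\{s\le r_j\mid\xi_j,r_j\}\ge1-\alpha\big\}\ge1-\delta\qquad\text{for every }j.
\]
\end{corollary}

\section{Case Study}

\subsection{One-Dimensional Car--Pedestrian Interaction}
We return to the running example and treat it analytically. Let $y$ be uniform on $[0,\phi(r)]$, where $\phi:[0,1]\to[1/4,1]$ is unknown, smooth, and nonincreasing. The quantile map is $(1-\alpha)\phi(r)$. Its slope can be arbitrarily steep, so the gain condition of \cite{source} can fail by any factor. However, $p(r)=\max(0,1-r/\phi(r))$ is Lipschitz and has slope at most $-1$ where it is positive. The instance is thus regular with $\mu=\alpha$ and some $\Lambda$. Rule~I is safe and has excess cost $O(1/j)$, without knowledge of $\phi$.

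Now let the pedestrian form a habit $\xi_{j+1}=(1-\epsilon)\xi_j+\epsilon r_j$ with $\xi_0=1$, and let $y$ be uniform on $[0,\phi(\xi_j)]$. This environment is stationary. Rule~II is safe for every $\epsilon\in(0,1]$, and it remains safe for any measurable $\phi$ with the same range.

\subsection{Discussion}
Our probabilities include the whole history and the randomization of the rule. For Rule~II they include the start time, which must be hidden from the environment. The certificate of \cite{source} is stronger in this respect: when its sensitivity bound is correct, it holds conditionally on earlier episodes, and summable failure probabilities make it simultaneous over all episodes.

A simultaneous certificate is impossible in our setting. Suppose that a rule guarantees $\Prob\{p(r_j)\le\alpha\ \forall j\}\ge1-\delta$ on $\Eml$. Modify any memoryless environment so that $s=1$ whenever $r<1$. The rule sees no difference until it first leaves $r=1$, at which point it violates the certificate. Hence, in the original environment too, it never leaves $r=1$ with probability at least $1-\delta$.

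The constants in Rules I and II are large, and we report no experiments. These rules establish the optimal orders, while the rule of Proposition~\ref{prop:walk} is the one suited to short deployments. Optimality is measured against the best safe tube for the given predictor and planner.

\appendix
\section{Deferred Proofs}

\subsection{Proofs of Proposition~\ref{prop:walk} and Corollary~\ref{cor}}\label{app:walk}
Write $r_j=\varrho_{X_j}$. From $x$, the chain $X_j$ moves up with probability $(1-\alpha)p(\varrho_x)$ and down with probability $\alpha(1-p(\varrho_x))$. It stays on the grid because $p(1)=0$ and $p(0)=1$, and its drift is $p(\varrho_x)-\alpha$. The probabilities of $x\to x+1$ and $x+1\to x$ sum to at most one, so the kernel preserves stochastic order \cite{daley}. Since $X_1\le X_0$, induction shows that $X_{j+1}$ is stochastically smaller than $X_j$. This gives $\E V(r_{j+1})\le\E V(r_j)$ and $\E\ell_j-\alpha=\E X_{j+1}-\E X_j\le0$. Summing over $j$ proves Proposition~\ref{prop:walk}.

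For Corollary~\ref{cor}, the quantiles $q_j$ are the scores of an environment of the same class, so $\Prob\{q_j>r_j\}\le\delta/2$. The event $q_j\le r_j$ requires a miss frequency of at most $\bar\alpha$. If the conditional miss probability exceeds $\alpha$, this event has conditional probability at most $\delta/2$ by Hoeffding's inequality. Adding the two bounds proves the claim. \qed

\subsection{Proofs of Lemma~\ref{lem:sampler} and Theorem~\ref{thm:ml}}\label{app:ml}

\head{Step 1: The sampler is exact.} We use induction on $m$. The claim is immediate for $m=0$ and for a skipped level. Otherwise, $|Q_t|\le n_mh_m/40+1\le n_mh_m/20$ and $1.1n_m-t\ge n_m/10$. Therefore
\begin{equation}\label{eq:inv}
|a'-\alpha|\le h_m=h_{m-1}/2 .
\end{equation}
Thus $a'\in[0,1]$, and no lower level is skipped. Let $\rho(i)$ be the radius picked in step $i$. The process $B_i:=Q_i-\sum_{i'\le i}(p(\rho(i'))-a)$ is a martingale, so $\E B_t=0$. The lower reserve batches are independent of level $m$. The induction hypothesis then gives
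\[
1.1n_m\,\E\,p(\mathsf S_m(a))=\E\Big[\sum_{i\le t}p(\rho(i))+(1.1n_m-t)a-Q_t\Big]=1.1n_ma-\E B_t=1.1n_ma .
\]
This proves Lemma~\ref{lem:sampler}.

\head{Step 2: Safety.} Attach an independent uniform variable to each position of each batch, and declare a miss if it is at most $p(\rho)$, where $\rho$ is the radius of the batch. The sequence of batch radii depends only on the search batches. The timing of the probes is governed by independent coins whose biases depend only on $(m,c)$.

Let $\mathcal F_j$ be generated by the coin outcomes and the search batches completed before episode $j$. It determines the current level $m_j$, the values $\rho,c,\omega$, and the radii $\rho_i^\pm$ for $i<m_j$. Given $\mathcal F_j$, the $c$ indicators of the current batch and all reserve indicators of lower levels are independent, with means given by $p$. Lemma~\ref{lem:sampler} thus applies conditionally on $(\mathcal F_j,a_j)$, and \eqref{eq:deploy} yields
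\[
\E[\ell_j\mid\mathcal F_j]=\omega p(\rho)+(1-\omega)\E[a_j\mid\mathcal F_j]=\alpha+\omega\big(p(\rho)-\E[\bar p\mid\mathcal F_j]\big).
\]
This equals $\alpha$ if $c\ge1$, and it lies in $[\alpha-\alpha/n_{m_j},\alpha]$ if $c=0$. This proves (P1), and also
\begin{equation}\label{eq:gap}
\alpha-\E\ell_j\le\E h_{m_j}^2 .
\end{equation}

\head{Step 3: Moments of the search.} From now on, assume \eqref{eq:cross}. Let $Y_m$ be the larger of two numbers: the number of batches at level $m$, and the maximum of $|\rho-\rs|/h_m$ over their radii. Put $Y_0:=1/\alpha$ and $h_0:=\alpha$. We claim that $\sup_m\E Y_m^q\le C_q$ for every $q\ge1$.

Step (S1) ends with two radii at distance at most $h_m$, of which exactly one has $\hat p>\alpha$. If $|z_m-\rs|>(t+1)h_m$, both lie on the same side of $\rs$, at distance more than $th_m$. One of them then has $\hat p$ on the wrong side of $\alpha$. Given the earlier levels, the candidate radii form a fixed clipped grid, and each receives at most one batch in (S1). Hoeffding's inequality and \eqref{eq:cross} bound the probability by $4\sum_{i\ge0}\exp(-2\mu^2(t+i)^2)$. Hence $Z_m:=|z_m-\rs|/h_m$ has moments of all orders, uniformly in $m$. Step (S1) uses at most $Z_m+2Z_{m-1}+2$ batches, all between $z_{m-1}$ and $z_m$.

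In (S2), let $l\ge\sqrt{2Z_m}+6/\mu$, so that $\mu(l^2-Z_m)\ge2l+1$. Either $z_m+l^2h_m$ is clipped to $1$, or its miss probability is at most $\alpha-(2l+1)h_m$. The upward search therefore continues past $l$ with conditional probability at most $e^{-2l^2}$. The downward search is symmetric, and the claim follows.

Call level $m$ \emph{good} if $p(\rho_m^+)\le\alpha-h_m$ and $p(\rho_m^-)\ge\alpha+h_m$. Given all earlier levels, Hoeffding's inequality shows that a level fails to be good with probability at most $2\sum_{l\ge1}\exp(-2\cdot10^5l^2)\le1/100$.

\head{Step 4: Duration of the search.} The waiting times between probes are geometric with mean $1/\omega$ and independent of the indicators. Over one batch, these means sum to at most $3n_m/\alpha$. By Minkowski's inequality and Step 3, the time needed to complete levels $1,\dots,m$ has $L^q$ norm at most $C_q4^m$. Markov's inequality gives
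\begin{equation}\label{eq:level}
\Prob\{m_j\le m\}\le C_q(4^m/j)^q\qquad\text{for every }q\ge1.
\end{equation}
Using the Cauchy--Schwarz inequality and \eqref{eq:level} with exponent $4q$, we obtain
\begin{equation}\label{eq:probe}
\E(Y_{m_j}h_{m_j})^{2q}\le C_q\sum_m4^{-mq}\min\{1,(4^m/j)^{2q}\}\le C_qj^{-q}.
\end{equation}
Since $Y_m\ge1$, this and \eqref{eq:gap} give $\alpha-\E\ell_j\le C/j$.

Next, $|a_j-\alpha|\le2\omega|\bar p-p(\rho)|+2\Lambda Y_{m_j}h_{m_j}$. Given $\mathcal F_j$, the first term has $L^8$ norm at most $Ch_{m_j}$. Indeed, $\omega/\sqrt c\le h_{m_j}$ for $c\ge1$, and $\omega\le h_{m_j}$ for $c=0$. By \eqref{eq:probe}, we get $\E(a_j-\alpha)^8\le Cj^{-4}$.

Let $k_j$ be the highest level that the call \eqref{eq:deploy} does not skip, with $k_j=0$ if it skips all. If $k_j\le k$, then $m_j\le k+1$ or $|a_j-\alpha|>h_{k+1}/2$. Hence
\begin{equation}\label{eq:entry}
\Prob\{k_j\le k\}\le C(4^k/j)^4 .
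\end{equation}

\head{Step 5: Accuracy of the sampler.} At a good level that is not skipped, $p(\rho_m^+)\le a\le p(\rho_m^-)$, so the drift of $Q_i$ never points away from zero. Starting from the last sign change of $Q$, we find $|Q_i|\le1+2\max_{i'\le i}|B_{i'}|$. By Kolmogorov's inequality, the threshold is reached with probability at most
\[
\frac{n_m}{(n_mh_m/40-1)^2}\le\frac{6400}{n_mh_m^2}\le0.064 .
\]
The call thus passes to the next lower level with probability at most $0.064+1/11\le1/5$. Set $g_i:=1/5$ if level $i$ is good and $g_i:=1$ otherwise. By \eqref{eq:inv} and the independence in Step 2, the mean squared distance of the sampled radius from $\rs$, given $(\mathcal F_j,a_j)$, is at most $\Xi_{k_j}$, where
\[
\Xi_k:=\sum_{m=0}^k(Y_mh_m)^2\prod_{i=m+1}^kg_i .
\]
Given the earlier levels, $g_i^2$ has mean at most $1/25+1/100=1/20$. Therefore
\[
\|\Xi_k\|_{L^2}\le C\sum_{m\le k}4^{-m}20^{-(k-m)/2}\le C4^{-k}.
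\]
Together with \eqref{eq:entry}, this gives $\E\Xi_{k_j}\le C\sum_k4^{-k}\min\{1,(4^k/j)^2\}\le C/j$. A probe has squared distance at most $(Y_{m_j}h_{m_j})^2$ from $\rs$, which is controlled by \eqref{eq:probe}. This proves (P2). Finally, (P3) follows from (P2), \eqref{eq:cost}, and $\E p(r_j)=\E\ell_j$. \qed

\subsection{Proof of Theorem~\ref{thm:st}}\label{app:st}
Write $\tilde r_i,\tilde\ell_i,\tilde\xi_i$ for $r_{\tau+i},\ell_{\tau+i},\xi_{\tau+i}$. Let $w$ be the probability mass function of $\tau$, and put $M:=4kL$. The parameter conditions imply $L\ge48$ and $8/L\le\eta a$.

\head{Step 1: The filter.} The $b_l$ are the Lagrange weights for evaluation at $0$ from the nodes $t_l:=1+Ll^2$. Thus $\sum_lb_lP(t_l)=P(0)$ for polynomials $P$ of degree at most $k$, and in particular $\sum_lb_l=1$. For $l\ge1$, we have
\[
\prod_{1\le i\le k,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le2,\qquad
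\prod_{i\ge1}\Big(1+\frac1{Li^2}\Big)\le e^{\pi^2/(6L)}\le1.1 .
\]
Hence $|b_l|\le2.2/(Ll^2)$ and $\sum_{l\ge1}|b_l|\le4/L$.

Let $D(\zeta):=1-\sum_lb_l\zeta^{t_l}$. Applying the interpolation identity to falling factorials shows that $D(\zeta)=(1-\zeta)^{k+1}G(\zeta)$ for a polynomial $G$. Applying it to $x(x-1)\cdots(x-k)-\prod_l(x-t_l)$ gives $D^{(k+1)}(1)=(-1)^{k+1}\prod_lt_l$. Therefore $G(1)=\prod_lt_l/(k+1)!\le L^kk!$.

By the lemma underlying Descartes' rule of signs, multiplying a nonzero real polynomial by $1-\zeta$ adds at least one sign change to its coefficients. Since $D$ has $k+2$ terms, $G$ has no sign changes. As $G(0)=1$, the absolute values of its coefficients sum to $G(1)$.

\head{Step 2: Boundedness.} Write \eqref{eq:track} as
\[
\theta_{i+1}=\theta_i+\chi_i+\eta(\tilde\ell_i-a),\qquad \chi_i:=\sum_{l\ge1}b_l(\theta_{i-Ll^2}-\theta_i).
\]
Suppose that all iterates up to $i$ lie in $[-\eta,1+\eta]$. Then $|\chi_i|\le8/L\le\eta a\le\eta(1-a)$, so $|\theta_{i+1}-\theta_i|\le\eta$. If $\theta_i\ge1$, then $\tilde\ell_i=0$ and the increment is nonpositive. If $\theta_i\le0$, then $\tilde\ell_i=1$ and it is nonnegative. By induction, all iterates lie in $[-\eta,1+\eta]$.

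\head{Step 3: Safety.} As formal power series,
\[
\eta\sum_{i\ge0}(\tilde\ell_i-a)\zeta^i=D(\zeta)\sum_{i\ge0}(\theta_{i+1}-1)\zeta^i,\qquad
D(\zeta)\sum_tw(t)\zeta^t=G(\zeta)\Big(\frac{1-\zeta^M}{M}\Big)^{k+1}.
\]
Since $|\theta_i-1|\le3/2$, comparing coefficients gives, on every path and for every $j$,
\[
\Big|\sum_{i\ge0}w(j-i)(\tilde\ell_i-a)\Big|\le\frac3{2\eta}L^kk!\Big(\frac2M\Big)^{k+1}\le\frac{3}{4k\eta L}2^{-k}\le\alpha2^{-k-2}.
\]
Given $\tau=t$, the state $\xi_t$ has the law of $\xi_0$. Neither the kernel nor \eqref{eq:track} depends on $t$. The shifted process is therefore independent of $\tau$, and $\E\ell_j=\sum_{i\ge0}w(j-i)\E\tilde\ell_i$. This gives $|\E\ell_j-a\Prob\{\tau\le j\}|\le\alpha2^{-k-2}$, which proves (P1).

\head{Step 4: Convergence.} Put $e_i:=\theta_i-\rs$, $v_i:=\E e_i^2$, $\bar v(i):=\sup_{i'\ge i}v_{i'}\le9/4$, and $\eta':=\eta+2^{-k}$. By Steps 1 and 2 and the Cauchy--Schwarz inequality,
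\[
e_{i+1}^2\le e_i^2+2e_i\chi_i+2\eta e_i(\tilde\ell_i-a)+\eta^2,\qquad
2\E e_i\chi_i\le\frac{16}L\bar v(i-k^2L).
\]
Since $(\theta_i-\tilde r_i)(\tilde\ell_i-\alpha)\le0$, we have $e_i(\tilde\ell_i-a)\le(\tilde r_i-\rs)(\tilde\ell_i-\alpha)+2^{-k}$. Moreover, $|\theta_i-\tilde r_i|\le\eta$ and $|\tilde r_{i+1}-\tilde r_i|\le\eta$. Define $v_i':=v_i+2\eta\E\Phi(\tilde\xi_i,\tilde r_i)$, so that $|v_i'-v_i|\le2\eta\Lambda$. Then \eqref{eq:diss} and the Lipschitz property of $\Phi$ yield
\[
v_{i+1}'\le(1-2\mu\eta)v_i'+\frac{16}L\bar v(i-k^2L)+C\eta\eta'.
\]
We unroll this over $L$ steps and use $W\ge(k^2+1)L$. For $i\ge W$, we get
\[
v_i\le\Big(e^{-2\mu\eta L}+\frac8{\mu\eta L}\Big)\bar v(i-W)+C\eta'\le\frac18\bar v(i-W)+C\eta'.
\]
Taking suprema and iterating gives $v_i\le C(\eta'+8^{-i/W})$. Since $\tau<W$ is independent of the shifted process, (P2) follows. By \eqref{eq:cost}, (P1), and (P2), we have $\Reg_N\le C(W+N\eta')$. The stated parameters give (P3). \qed

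\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Unless indicated otherwise, expectations refer to the reference instance, and constants depend only on $\alpha$. Put $d_j:=r_j-\rs$ and $\sigma^2:=\alpha(1-\alpha)$. Since $p(r)=1-r$, safety gives $\E d_j=\alpha-\E\ell_j\ge0$. As $\rs\ge1/2$,
\begin{equation}\label{eq:ref}
\E V(r_j)-V(\rs)=2\rs\E d_j+\E d_j^2\ge\E d_j+\E d_j^2 .
\end{equation}

\head{Part (P1).} Consider i.i.d.\ scores with density $1+\vartheta(2s-1)$, where $\vartheta:=(j+1)^{-1/2}$. Their miss probability is $1-r+\vartheta r(1-r)$, so safety implies $2\E_\vartheta|d_j|\ge\vartheta\sigma^2$. The likelihood ratio of $j$ scores has second moment $(1+\vartheta^2/3)^j\le3/2$. The Cauchy--Schwarz inequality gives $\E d_j^2\ge\sigma^4/(6(j+1))$.

\head{Part (P3).} Replace only the score $s_j$ by $1$. Safety gives $\Prob\{r_j<1\}\le\alpha$, and hence $\E d_j^2\ge(1-\alpha)\alpha^2$.

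\head{Part (P2).} Let $R:=\max(\Reg_N,\sqrt N)$. We may assume $R\le\sqrt N\log N$, and we take $N$ large throughout. Put
\[
\varepsilon:=R/N,\qquad n:=\lceil N^{7/8}\rceil,\qquad\beta:=N^{-1/20},\qquad b:=\log N .
\]
We first find a block of episodes in which the environment learns almost nothing about the rule's start time. In this block, safety forces the rule to cancel slowly varying score fluctuations. Causality then forces a minimum variance of the radius, as in Bode's sensitivity integral \cite{bode,martins}.

\head{Step 1: The view of the environment.} We use safety only for $j<N$, so we may redefine $r_j:=\rs$ for $j\ge N$. Let $\tau\le N$ be the first $j$ with $r_j<1$. Since $d_j=\alpha$ for $j<\tau$, \eqref{eq:ref} gives $\E\tau\le R/\alpha^2$. A tilde denotes a shift by $\tau$, as in $\tilde d_i:=d_{\tau+i}$. Define
\[
\mathcal G_i:=\sigma(\tilde r_0,\tilde s_0,\dots,\tilde s_{i-1},\tilde r_i),\qquad
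w_i(t):=\Prob\{\tau=t\mid\mathcal G_i\},\qquad
\psi(s):=\frac{\one\{s>\rs\}-\alpha}\sigma .
\]
The score $\tilde s_i$ is uniform and independent of $(\tau,\mathcal G_i)$. The variables $\psi_i:=\psi(\tilde s_i)$ are thus i.i.d.\ with mean zero and variance one.

The set $\{0,\dots,N-1\}$ contains at least $N/(2n)$ disjoint blocks $B=\{m,\dots,m+n-1\}$. Let $\mathsf H$ denote entropy. Summed over these blocks, the three left-hand sides below are at most $R$, $R$, and $\log(N+1)$. Some block therefore satisfies
\begin{equation}\label{eq:block}
\sum_{j\in B}\E d_j\le6n\varepsilon,\qquad
\sum_{i\in B}\E\tilde d_i^2\le6n\varepsilon,\qquad
\mathsf H(\tau|\mathcal G_m)-\mathsf H(\tau|\mathcal G_{m+n})\le\frac{6n}N\log(N+1).
\end{equation}
Fix this block, and write $w:=w_m$ and $\hat\E:=\E[\,\cdot\mid\mathcal G_m]$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\|w_i-w\|_1^2\le\frac{12n}N\log(N+1)\qquad(i\in B).
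\end{equation}

\head{Step 2: The linear response.} Define $\mathcal G_m$-measurable matrices indexed by $B\times B$:
\[
\Gamma_{ii'}:=\hat\E[(\tilde\ell_i-\alpha)\psi_{i'}]/\sigma,\qquad
\Omega_{ji}:=w(j-i),\qquad A:=\Omega\Gamma .
\]
Let $\gamma(r):=\int_r^1\psi(s)\,ds$. Then $\gamma(\rs)=\sigma$ and $|\gamma(r)-\sigma|\le|r-\rs|/\sigma$. The entry $\Gamma_{ii'}$ equals $0$ for $i'>i$, equals $\hat\E\gamma(\tilde r_i)/\sigma$ for $i'=i$, and equals $-\hat\E[\tilde d_i\psi_{i'}]/\sigma$ for $i'<i$. Hence $\Gamma=I+K+\Delta$, with $K$ strictly lower triangular and $\Delta$ diagonal. Bessel's and Jensen's inequalities give
\begin{equation}\label{eq:bessel}
\|K\|_F^2+\|\Delta\|_F^2\le C\sum_{i\in B}\hat\E\tilde d_i^2 .
\end{equation}

\head{Step 3: Safety makes the rows $A_j$ of $A$ small.} We show that
\begin{equation}\label{eq:rows}
\sum_{j\in B}\E\|A_j\|_2\le n\beta\sqrt\varepsilon .
\end{equation}
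Fix $j\in B$. Let $x:=A_j/\|A_j\|_2$, with $x:=0$ if $A_j=0$, and let $X_i:=\sum_{m\le i'<i}x_{i'}\psi_{i'}$. Put $\bar x_i:=x_i\one\{\max_{i'\le i}|X_{i'}|\le b\}$, and define $\bar X_i$ from $\bar x$ in the same way. Then $|\bar X_i|\le b+1/\sigma<2b$. Hoeffding's maximal inequality gives $\Prob\{\bar x\ne x\}\le2e^{-2\sigma^2b^2}$, which decays faster than any power of $N$.

We build a stationary environment from the positive martingale $Z_i:=1+\bar X_i/(2b)$. It stays in an idle state and emits uniform scores until it first sees a radius below one. From then on, its state records all radii and scores. At each offset $i\in B$ after this moment, it draws the score from the density $1+\bar x_i\psi(s)/(2bZ_i)$, whose value at the drawn score is $Z_{i+1}/Z_i$. At all other offsets it draws uniformly. The coefficients are $\mathcal G_i$-measurable, so the kernel does not use the episode index. The idle state is invariant under $r=1$. This environment thus belongs to $\Est$.

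Its likelihood ratio with respect to the reference instance is $Z_{m+n}$. Safety in episode $j$ reads $\E[Z_{m+n}\ell_j]\le\alpha$, that is,
\[
\E[\bar X_{m+n}(\ell_j-\alpha)]\le2b\,\E d_j .
\]
We split the left side according to the offset $i=j-\tau$, which is less than $m+n$. On $\{j-\tau<m\}$, the indicator $\ell_j$ is determined by $(\tau,\mathcal G_m)$, so this event contributes zero. For $i\in B$, we condition on $(\tau,\mathcal G_i)$ and then on $\mathcal G_i$. This yields
\begin{equation}\label{eq:attack}
\sum_{i\in B}\E\big[w_i(j-i)\big(\bar x_i\gamma(\tilde r_i)-\bar X_i\tilde d_i\big)\big]\le2b\,\E d_j .
\end{equation}
On the other hand, $\|A_j\|_2=\langle A_j,x\rangle$ and the definition of $A$ give
\begin{equation}\label{eq:def}
\sum_{i\in B}\E\big[w(j-i)\big(x_i\gamma(\tilde r_i)-X_i\tilde d_i\big)\big]=\sigma\E\|A_j\|_2 .
\end{equation}
On $\{\bar x=x\}$, both inner parentheses equal $\sigma x_i+e_i$, where $e_i:=\bar x_i(\gamma(\tilde r_i)-\sigma)-\bar X_i\tilde d_i$ satisfies $|e_i|\le3b|\tilde d_i|$. All terms are bounded by a power of $N$, so substituting $\sigma x_i+e_i$ everywhere changes the two sums by at most $N^{-2}$ in total. Since $x$ is $\mathcal G_m$-measurable, $\E[w_i(t)x_i]=\E[w(t)x_i]$. Comparing \eqref{eq:attack} and \eqref{eq:def}, we obtain
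\[
\sigma\E\|A_j\|_2\le2b\,\E d_j+3b\sum_{i\in B}\E\big[|w_i(j-i)-w(j-i)|\,|\tilde d_i|\big]+N^{-2}.
\]
We sum over $j\in B$ and use \eqref{eq:block}, \eqref{eq:pinsker}, and the Cauchy--Schwarz inequality:
\[
\sigma\sum_{j\in B}\E\|A_j\|_2\le12bn\varepsilon+3bn\sqrt{72\,\varepsilon\,(n/N)\log(N+1)}+nN^{-2}.
\]
Since $N^{-1/2}\le\varepsilon\le N^{-1/2}\log N$ and $n/N\le2N^{-1/8}$, this proves \eqref{eq:rows}.

By Markov's inequality, each of the following bounds fails with probability at most $1/4$:
\begin{equation}\label{eq:real}
\sum_{j\in B}\|A_j\|_2\le4n\beta\sqrt\varepsilon,\qquad
\sum_{i\in B}\hat\E\tilde d_i^2\le24n\varepsilon,\qquad
\sum_tt\,w(t)\le\bar\tau:=4R/\alpha^2 .
\end{equation}
We fix a realization of $\mathcal G_m$ for which all three hold. The rest of the proof is deterministic.

\head{Step 4: An upper bound on a logarithmic integral.} For $\rho\ge1$, define
\[
F(\zeta):=\sum_tw(t)\zeta^t,\qquad
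\mathcal I(\rho):=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\rho|F(e^{\mathrm i\omega})|^2\big)\,d\omega .
\]
Let $\Omega_\infty$ have entries $w(j-i)$ for $i\in B$ and all $j\ge m$. We first recall Szeg\H{o}'s inequality \cite{szego},
\begin{equation}\label{eq:szego}
n\,\mathcal I(\rho)\le\log\det(I+\rho\,\Omega_\infty^\top\Omega_\infty).
\end{equation}
Indeed, a unit eigenvector $v$ with Fourier transform $\hat v$ has eigenvalue $\frac1{2\pi}\int(1+\rho|F|^2)|\hat v|^2$. Applying Jensen's inequality to its logarithm and summing over an orthonormal eigenbasis gives \eqref{eq:szego}, because $\sum_v|\hat v|^2=n$.

Write $\|w\|$ for $\|w\|_2$. Let $\Omega_0$ consist of the rows $j\in B$ of $\Omega$ with $\|A_j\|_2\le\|w\|$. There are at most $\sum_j\|A_j\|_2/\|w\|$ other rows in $B$, each of squared norm at most $\|w\|^2$. The rows $j\ge m+n$ of $\Omega_\infty$ have total squared norm $\sum_t\min(t,n)w(t)^2\le\|w\|\bar\tau$. For positive semidefinite $P$ and $Q$, we have $\log\det(I+P+Q)\le\log\det(I+P)+\tr Q$. Hence
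\[
n\,\mathcal I(\rho)\le\log\det(I+\rho\,\Omega_0^\top\Omega_0)+\rho\|w\|\Big(\sum_j\|A_j\|_2+\bar\tau\Big).
\]
We now use causality. The matrix $S:=I+K$ is unit lower triangular, so $\det S=1$ and $\tr S^\top S=n+\|K\|_F^2$. Moreover, $\Omega S=A-\Omega\Delta$. Since $\log\det P\le\tr P-n$ for positive definite $P$,
\begin{align*}
\log\det(I+\rho\,\Omega_0^\top\Omega_0)&=\log\det\big(S^\top S+\rho(\Omega_0S)^\top\Omega_0S\big)\le\|K\|_F^2+\rho\|\Omega_0S\|_F^2\\
&\le\|K\|_F^2+2\rho\|w\|\sum_j\|A_j\|_2+2\rho\|w\|^2\|\Delta\|_F^2 .
\end{align*}
We insert \eqref{eq:bessel} and \eqref{eq:real}. For large $N$, both $\varepsilon$ and $\bar\tau/n$ are at most $\beta\sqrt\varepsilon$. As $\|w\|\le1$, we arrive at
\[
\mathcal I(\rho)\le C\big(\varepsilon+\rho\beta\|w\|\sqrt\varepsilon\big).
\]
Since $|F|\le1$ on the unit circle, Parseval's identity gives $\mathcal I(1)\ge\|w\|^2\log2$. The case $\rho=1$ thus implies $\|w\|\le C\sqrt\varepsilon$. Taking $\rho:=1/\beta=N^{1/20}$ then gives
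\begin{equation}\label{eq:upper}
\mathcal I(\rho)\le C\varepsilon .
\end{equation}

\head{Step 5: A lower bound on the same integral.} Put $u:=\log\rho/(4\bar\tau)\le1$. By Jensen's inequality and \eqref{eq:real}, $F(e^{-u})\ge e^{-u\bar\tau}=\rho^{-1/4}$. Let $P_u$ be the Poisson kernel of the unit disc at $e^{-u}$, which satisfies $0\le P_u\le\coth(u/2)\le3/u$. Since $\log|F|$ is subharmonic,
\[
\frac12\log\rho\le\log\big(\rho F(e^{-u})^2\big)\le\frac1{2\pi}\int_{-\pi}^\pi P_u(\omega)\log\big(1+\rho|F(e^{\mathrm i\omega})|^2\big)\,d\omega\le\frac3u\,\mathcal I(\rho).
\]
Hence $\mathcal I(\rho)\ge(\log\rho)^2/(24\bar\tau)\ge c(\log N)^2/R$. Comparing this with \eqref{eq:upper} and recalling $\varepsilon=R/N$ gives $R\ge c\sqrt N\log N$. For large $N$ this exceeds $\sqrt N$, so $R=\Reg_N$. This proves (P2). \qed

\end{document}
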